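# The Cost of Matching the Best Exploration Order in Antichain Refinement Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The running time of antichain algorithms for refinement checking depends on the order in which they explore the state space. We ask whether a valid refinement can be established about as fast as the best order establishes it. Let $N$ be the size of the input and $R$ the number of antichain membership tests made by the best order. Trying all orders takes time $2^{O(R\log R)}N^{O(1)}$. We show that this cannot be improved much, assuming that Learning with Errors requires exponential time: no deterministic algorithm, whether or not it uses antichains, establishes all valid refinements in time $2^{R^{o(1/\log\log R)}}N^{O(1)}$. This holds for trace, stable failures and failures-divergences refinement, and even if $R$ is the cost of depth-first search on the best ordering of the transitions in the input. We also show that choosing a near-optimal order is NP-hard, whereas NP-hardness for arbitrary algorithms would refute a conjecture of Even, Selman and Yacobi.

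## 1. Introduction

Deciding whether one labelled transition system refines another is PSPACE-hard [KS90]. Antichain algorithms [WDHR06, WSS+12] nevertheless solve many large instances. They explore pairs consisting of a set of specification states and an implementation state, and they discard a pair if a smaller one has already been found. Laveaux, Groote and Willemse [LGW21] gave correct algorithms of this kind for trace, stable failures and failures-divergences refinement.

Pruning only helps when small pairs are found early, so the exploration order matters. On the Treiber stack benchmark of [LGW21], breadth-first search makes about twice as many membership tests as depth-first search. These are two of many possible orders, and even depth-first search depends on how the input happens to list its transitions. This suggests the following question.

> Suppose that *some* order establishes a valid refinement using $R$ membership tests. How long does it take to establish the refinement without knowing that order?

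We restrict the question to valid refinements, since on an invalid one the best order simply guesses a counterexample. On a valid one every order ends with the same antichain, and each of its elements is found by the best order within $R$ tests. One might therefore hope for an algorithm that is polynomial in $R$.

To our knowledge the question has not been studied. The closest work concerns the search procedure itself. Herbreteau and Tran [HT15] show that the order can cost an exponential factor in reachability analysis of timed automata, and propose heuristics. Heusner, Keller and Helmert [HKH18] prove that determining the best case of greedy best-first search is NP-complete. Herbreteau, Larroze-Jardiné and Walukiewicz [HLW25] rule out near-optimal partial-order reduction unless $\mathsf P=\mathsf{NP}$. Results of this type leave room for a different algorithm that reaches the same verdict quickly, for instance by using simulations [ACH+10] or the minimisation proposed in [LGW21].

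We obtain three results, each for all three refinement relations.

1. For acyclic implementations a near-optimal order is easy to find. In general it is NP-hard to distinguish instances whose best order has linear cost from instances on which every order has exponential cost (Section 3).
2. Our main result covers arbitrary deterministic algorithms. On inputs of size $N$, time $2^{O(R\log R)}N^{O(1)}$ suffices. If Learning with Errors (LWE) requires exponential time, then time $2^{R^{o(1/\log\log R)}}N^{O(1)}$ does not (Theorem 4.2).
3. The problem reduces to separating two disjoint $\mathsf{NP}$ sets. Replacing the cryptographic assumption by $\mathsf P\ne\mathsf{NP}$ would therefore settle an open problem in complexity theory (Section 5).

The difference between the first two results resembles that between automatability and weak automatability of proof systems [AB04, AM20]. Several of our ideas come from that area. Bonet et al. [BDG+04] cut a cryptographic computation into blocks so that it fits a weak proof system, and Arteche, Carenini and Gray [ACG24] use LWE to prove non-automatability. Summing a subset of LWE samples is the idea behind Regev's cryptosystem [Reg09]. The additional difficulty here is that a small proof of validity is not enough. The antichain algorithm cannot generalise a pair, so every pair in the proof has to be reached by a short search.

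**Outline.** Section 2 defines the algorithm and the cost of its runs. Section 3 deals with choosing an order. Section 4 proves the main result, and Section 5 gives the barrier to NP-hardness.

## 2. Preliminaries

Logarithms are to base 2.

### 2.1. Refinement Checking

A labelled transition system (LTS) is a tuple $(S,\iota,\to)$ with a finite set of states, an initial state, and transitions labelled by visible actions or by the internal action $\tau$. A state is *stable* if it has no $\tau$-transition, and *diverging* if it starts an infinite sequence of them.

An *instance* consists of a specification $\mathcal L_1=(S_1,\iota_1,\to_1)$ and an implementation $\mathcal L_2=(S_2,\iota_2,\to_2)$. Its size is denoted by $N$. We fix one of the three semantics, and call the instance *valid* if $\mathcal L_2$ refines $\mathcal L_1$ in it.

For $U\subseteq S_1$ and a visible action $a$, let $\mathsf{post}_a(U)$ be the set of states reachable from $U$ by a sequence in $\tau^*a\tau^*$. Let $\mathsf{post}_\tau(U)=U$.

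**Definition 2.1** (Pairs and witnesses). A *pair* is an element $(U,s)$ of $2^{S_1}\times S_2$. The initial pair $\pi_0$ consists of the $\tau$-closure of $\{\iota_1\}$ and the state $\iota_2$. Each transition $s\xrightarrow{a}_2t$ gives $(U,s)$ the *successor* $(\mathsf{post}_a(U),t)$. The pair $(U,s)$ is a *witness*

- in trace semantics, if $U=\emptyset$;
- in stable failures semantics, if $U=\emptyset$, or if $s$ is stable and every stable state of $U$ enables an action that $s$ does not;
- in failures-divergences semantics, if the previous condition holds or $s$ is diverging.

There is one exception: in failures-divergences semantics, a pair whose set contains a diverging state is not a witness and has no successors.

We write $(U,s)\le(V,t)$ if $s=t$ and $U\subseteq V$. A set of pairs *covers* $\pi$ if it contains some $\pi'\le\pi$. We use two facts from [LGW21, Theorems 3.11, 3.14 and 3.24, and Section 5].

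- **(F1)** An instance is valid if and only if no witness is reachable from $\pi_0$.
- **(F2)** Let $\pi'\le\pi$. Every successor of $\pi$ is covered by the successors of $\pi'$, and if $\pi$ is a witness then so is $\pi'$.

A set of pairs is *closed* if it covers $\pi_0$ and all successors of its members. By (F2), a closed set covers every reachable pair. Hence a closed set without witnesses proves validity.

The next lemma lets us treat the three semantics at once in our lower bounds.

**Lemma 2.2.** *Suppose that neither LTS has a diverging state. Suppose also that $\mathcal L_1$ has a state $\mathit{dead}$ without outgoing transitions, to which every other state has a $\tau$-transition. Then the three semantics have the same successors and the same reachable witnesses, namely the reachable pairs whose set is empty.*

*Proof.* Reachable sets are $\tau$-closed. Every nonempty one therefore contains $\mathit{dead}$, which is stable and enables no action. ∎

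### 2.2. Runs of the Antichain Algorithm

Algorithm 1 leaves two choices open, on lines 3 and 5. When *working* is a stack, it coincides with Algorithms 4–6 of [LGW21].

```
Algorithm 1. The antichain algorithm with an arbitrary order.
1  working := {π0};  antichain := {π0}
2  while working ≠ ∅ do
3      remove some pair π from working
4      if π is a witness then return false
5      for each successor π' of π (one per transition), in some order, do
6          if the set of π' is empty then return false
7          if antichain does not cover π' then
8              delete from antichain all pairs above π'
9              add π' to antichain and to working
10 return true
```

A pair is *inserted* on line 1 or 9. It is then *waiting* until it is *expanded*, starting on line 3. At any moment, *antichain* covers the same pairs as the set of all pairs inserted so far. The *cost* of a run is its number of membership tests, that is, of executions of line 7. A run of cost $R$ inserts at most $R+1$ pairs and takes time polynomial in $N$ and $R$.

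Let $\mathcal M$ be the set of minimal reachable pairs.

**Lemma 2.3.** *Every run terminates with the correct verdict. On a valid instance, every run expands all pairs of $\mathcal M$ and ends with $\mathit{antichain}=\mathcal M$.*

*Proof.* Only reachable pairs are inserted, and none twice. So the run terminates, and it returns false only if a witness is reachable. If it returns true, the inserted pairs have all been expanded and form a closed set without witnesses. The instance is then valid. Moreover, *antichain* is an antichain of reachable pairs that covers all reachable pairs, so it equals $\mathcal M$. ∎

A *listing* orders the outgoing transitions of each implementation state, as an input file does. The *depth-first run* of a listing uses a stack on line 3 and the listing on line 5.

**Definition 2.4** (Best runs). For a valid instance, $\mathsf{opt}$ is the least cost of a run, and $\mathsf{opt}_{\mathsf{df}}$ is the least cost of a depth-first run over all listings.

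By Lemma 2.3 we have $|\mathcal M|-1\le\mathsf{opt}\le\mathsf{opt}_{\mathsf{df}}$.

**Definition 2.5** (Overhead). A *checker* is any deterministic algorithm that decides validity. Let $f$ be nondecreasing. A checker has *overhead* $f$ if it takes time at most $f(\mathsf{opt})\cdot N^{O(1)}$ on all valid instances. It has *depth-first overhead* $f$ if this holds with $\mathsf{opt}_{\mathsf{df}}$ in place of $\mathsf{opt}$.

Overhead $f$ implies depth-first overhead $f$. We prove upper bounds for the former and lower bounds for the latter.

## 3. Choosing an Exploration Order

We first consider algorithms that only make the choices on lines 3 and 5. For acyclic implementations, the topological waiting strategy of [HT15] is nearly optimal.

**Proposition 3.1.** *If $\mathcal L_2$ is acyclic with out-degree at most $\Delta$, then a run of cost at most $\Delta(\mathsf{opt}+1)$ on a valid instance can be found in time polynomial in $N$ and $\mathsf{opt}$.*

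*Proof.* Fix a topological order of $S_2$. Among the waiting pairs that are still in *antichain*, expand one whose implementation state comes first. If there is none, expand any waiting pair.

Suppose that the first rule selects $(U,s)$. All members of *antichain* with an earlier implementation state have been expanded. By (F2) and induction along paths, all reachable pairs with state $s$ are covered, and so $(U,s)\in\mathcal M$. Every run expands all of $\mathcal M$, so the first rule causes at most $\mathsf{opt}$ tests in total.

As soon as the first rule fails to apply, *antichain* is closed and nothing more is inserted. Hence at most $\mathsf{opt}+1$ pairs are inserted, each causing at most $\Delta$ tests. ∎

The situation changes when the implementation is a single ring of states.

**Theorem 3.2.** *From a 3-CNF formula $\varphi$ with $n\ge1$ variables and $m$ nonempty clauses, one can compute in polynomial time a valid instance such that, in all three semantics:*

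- *if $\varphi$ is satisfiable, then $\mathsf{opt}_{\mathsf{df}}\le9(n+m+1)$;*
- *if $\varphi$ is unsatisfiable, then $\mathsf{opt}\ge2^n$.*

*Proof.* The implementation has states $0,\dots,n+m$ and starts in $0$. For $1\le i\le n$, it moves from $i-1$ to $i$ by $\mathsf{set}_\lambda$, for both literals $\lambda$ of the $i$th variable. For $1\le j\le m$, it moves from $n+j-1$ to $n+j$ by $\mathsf{check}_\lambda$, for each literal $\lambda$ of the $j$th clause. It returns from $n+m$ to $0$ by $\mathsf{end}$.

The states of the specification are $\iota_1$, $\mathit{top}$, $\mathit{alarm}$, the $2n$ literals, and $\mathit{dead}$ as in Lemma 2.2. The remaining transitions are as follows.

- The state $\iota_1$ has $\tau$-transitions to $\mathit{top}$ and to all literals.
- The state $\mathit{top}$ loops on every visible action.
- A literal $\lambda$ loops on every $\mathsf{set}$ and $\mathsf{check}$ action except $\mathsf{set}_\lambda$. It also has a $\mathsf{check}_\lambda$-transition to $\mathit{alarm}$.
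- The state $\mathit{alarm}$ loops on every $\mathsf{check}$ action and has an $\mathsf{end}$-transition to $\iota_1$.

Every reachable set contains $\mathit{top}$, so the instance is valid. Starting from $\pi_0$, the $\mathsf{set}$ actions select an assignment and leave $\mathit{top}$, $\mathit{dead}$ and the $n$ false literals. Checking a false literal adds $\mathit{alarm}$. The action $\mathsf{end}$ leads back to $\pi_0$ if $\mathit{alarm}$ is present, and to $(\{\mathit{top},\mathit{dead}\},0)$ otherwise.

If $\varphi$ is unsatisfiable, every lap returns to $\pi_0$. The reachable pairs with state $n$ are then $2^n$ incomparable pairs. Every run expands them all, and each causes a test.

If $\varphi$ is satisfiable, fix a satisfying assignment. At each state other than $n+m$, list last a transition whose literal is true. In the first lap, the two successors under $\mathsf{set}$ actions are incomparable. A successor under a $\mathsf{check}$ action either keeps the current set or adds $\mathit{alarm}$, and once the former is inserted it covers the others. So the pair that follows the assignment is always on top of the stack, and the run reaches $(\{\mathit{top},\mathit{dead}\},0)$.

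The run then goes round once more with this set, after which every reachable pair is covered. At most three pairs are inserted per implementation state, and each causes at most three tests. ∎

Consequently, unless $\mathsf P=\mathsf{NP}$, no polynomial-time rule for the choices on lines 3 and 5 achieves a cost polynomial in $N$ and $\mathsf{opt}_{\mathsf{df}}$ on all valid instances. Running such a rule with a polynomial time limit would decide 3-SAT.

Theorem 3.2 says nothing about other algorithms. Its instances are trivial for a checker that notices that $\mathit{top}$ simulates the implementation.

## 4. Matching the Best Order with an Arbitrary Algorithm

To defeat every checker, we hide the reason for validity in a cryptographic secret. For $z\in\mathbb Z_q$, let $|z|$ be the least absolute value of an integer congruent to $z$. This satisfies the triangle inequality.

**Definition 4.1** (LWE). Given $n$, let $q$ be the least product $2\cdot3\cdot5\cdots\bar p$ of consecutive primes with $q\ge n^3$, and let $m=\lceil3n\log q\rceil$. For a secret $\mathbf s\in\mathbb Z_q^n$, the input consists of $m$ samples
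$$(a_i,y_i),\qquad y_i=\langle a_i,\mathbf s\rangle+e_i\in\mathbb Z_q .$$
The $a_i$ are uniform in $\mathbb Z_q^n$. The $e_i$ are normal with mean $0$ and standard deviation $n$, rounded to the nearest integer. All of these are independent. An algorithm *solves LWE in time $T$* if, for every $\mathbf s$, it outputs $\mathbf s$ within $T(n)$ steps with probability $1-2^{-\Omega(n)}$.

By Chebyshev's bound on products of primes, $\bar p=O(\log n)$. Hence $q=O(n^3\log n)$ and $m=O(n\log n)$.

The *exponential LWE assumption* states that, for some $\delta>0$, LWE cannot be solved in time $O(2^{\delta n})$. Subexponential algorithms exist for sufficiently small secrets and errors [KF15, GHH26], but we know of none for the parameters above.

The following is our main result. We prove it in Section 4.3.

**Theorem 4.2.** *In each of the three semantics the following hold.*

1. *There is a checker with overhead $2^{O(R\log R)}$.*
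2. *If some checker has depth-first overhead $2^{R^{o(1/\log\log R)}}$, then LWE can be solved in time $O(2^{\delta n})$ for every $\delta>0$.*
3. *If some checker has polynomial depth-first overhead, then LWE can be solved in time $2^{O(\sqrt{n\log n\log\log n})}$.*

**Remark 4.3.** Regev [Reg09, Theorem 1.1 and Section 3] gives a polynomial-time quantum reduction to LWE in dimension $n$, for any integer modulus $q$ and errors of standard deviation $\sigma$ with $\sqrt n\le\sigma\le q/3$. It approximates the lattice problems GapSVP and SIVP in dimension $n$ within $\tilde O(nq/\sigma)$, in the worst case. The time bounds in parts 2 and 3 therefore carry over to quantum algorithms for these problems, with approximation factor $\tilde O(n^3)$.

### 4.1. Encoding LWE as a Refinement

Throughout, $n$ is sufficiently large. Put $\beta=q/(3\bar p)$. For $J\subseteq\{1,\dots,m\}$, write $a_J=\sum_{i\in J}a_i$ and $y_J=\sum_{i\in J}y_i$. We call the samples *good* if

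- **(G1)** every $x\in\mathbb Z_q^n$ equals $a_J$ for some $J$, and
- **(G2)** $|y_J-\langle a_J,\mathbf s\rangle|\le\beta$ for all $J$.

**Lemma 4.4.** *The samples are good with probability $1-2^{-\Omega(n)}$.*

*Proof.* The sums $a_J$ with $J\ne\emptyset$ are uniform. They are also pairwise independent, because one of any two distinct sets contains an index that the other lacks. By Chebyshev's inequality, a fixed $x$ is missed with probability at most $q^n/(2^m-1)$. So (G1) fails with probability at most $q^{2n}/(2^m-1)\le2q^{-n}$.

Each $|e_i|$ is at most $n^{3/2}+1$, except with probability $2e^{-n/2}$. If this holds for all $i$, then $\sum_i|e_i|=O(n^{5/2}\log n)$. Since $\beta=\Omega(n^3/\log n)$, condition (G2) follows. ∎

We next cut the secret into pieces of at most $b$ bits, where $b$ is an integer parameter with $\log\bar p\le b\le n$. For each prime $p\mid q$, split $\{1,\dots,n\}$ into intervals of length $\lfloor b/\log p\rfloor$, the last one possibly shorter. A prime $p$ and one of its intervals determine a *block*: the group of vectors in $(q/p)\mathbb Z_q^n$ that vanish outside the interval.

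Let $G_1,\dots,G_k$ be the blocks, and let $p_j$ be the prime of $G_j$. By the Chinese remainder theorem, $\mathbb Z_q^n=G_1\oplus\dots\oplus G_k$. We write $x^j$ for the component of $x$ in $G_j$. We have $|G_j|\le2^b$ and
$$k\;\le\;\sum_{p\mid q}\Big(\frac{2n\log p}{b}+1\Big)\;\le\;\frac{3n\log q}{b}\;\le\;m. \tag{1}$$

A *candidate* of block $j$ is a homomorphism $v\colon G_j\to\mathbb Z_q$, extended to $\mathbb Z_q^n$ by $v(x)=v(x^j)$. Candidates of different blocks are regarded as different. Block $j$ has $|G_j|$ candidates, and their values lie in $(q/p_j)\mathbb Z_q$, which has $p_j\le\bar p$ elements. Two distinct candidates of block $j$ disagree on at least half of $G_j$. Wherever they disagree,
$$|v(x)-v'(x)|\;\ge\;q/\bar p\;=\;3\beta. \tag{2}$$

The *true* candidate of block $j$ is $v_j^*(x)=\langle x^j,\mathbf s\rangle$, and the others are *wrong*. The true candidates satisfy
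$$v_1^*(x)+\dots+v_k^*(x)=\langle x,\mathbf s\rangle. \tag{3}$$

The idea of the construction is as follows. In each round, the implementation selects a set $J$ of samples, and the specification evaluates all candidates at $a_J$ in parallel. If $a_J$ lies in the block being tested, then $y_J$ reveals the value of its true candidate, and candidates that disagree drop out. Finding such sets $J$ appears to be hard, but a lucky listing supplies them. Once only the true candidates remain, few sets of specification states can occur.

**Definition 4.5** (The instance). Fix the samples, a block $\ell$, an element $u\in G_\ell$ and a value $z\in\mathbb Z_q$. The visible actions are $\mathsf{skip}$, $\mathsf{ask}$, $\mathsf{add}_i$ for $1\le i\le m$, and $\mathsf{test}_{j,c}$ for $1\le j\le k$ and $c\in\mathbb Z_q$.

The *specification* has states $\iota_1$, $\mathit{dead}$, and $(v,r)$ for each candidate $v$ and each $r\in\mathbb Z_q$. Every state other than $\mathit{dead}$ has a $\tau$-transition to $\mathit{dead}$. The other transitions are:

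| Source | Action | Target | Condition |
|---|---|---|---|
| $\iota_1$ | $\tau$ | $(v,0)$ | |
| $(v,r)$ | $\mathsf{skip}$ | $(v,r)$ | |
| $(v,r)$ | $\mathsf{add}_i$ | $(v,r+v(a_i))$ | |
| $(v,r)$ | $\mathsf{test}_{j,c}$ | $(v,0)$ | $v$ in block $j$ and $\lvert c-r\rvert\le\beta$ |
| $(v,0)$ | $\mathsf{test}_{j,c}$ | $(v,0)$ | $v$ not in block $j$ |
| $(v,r)$ | $\mathsf{test}_{j,c}$ | $\iota_1$ | $v$ not in block $j$ and $r\ne0$ |
| $(v,0)$ | $\mathsf{ask}$ | $\mathit{dead}$ | $v$ in block $\ell$ and $v(u)=z$ |

The *implementation* is a cycle of $km$ *rounds* $t=0,\dots,km-1$. Round $t$ tests block $j(t)=1+(t\bmod k)$. The states are $\mathit{stop}$ and the triples $(t,i,c)$ with $0\le i\le m$ and $c\in\mathbb Z_q$. The initial state is $\iota_2=(0,0,0)$, and the transitions are
$$(t,i-1,c)\xrightarrow{\mathsf{skip}}(t,i,c),\qquad (t,i-1,c)\xrightarrow{\mathsf{add}_i}(t,i,c+y_i)\qquad(1\le i\le m),$$
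$$(t,m,c)\xrightarrow{\mathsf{test}_{j(t),c}}\big((t+1)\bmod km,\,0,\,0\big),\qquad \iota_2\xrightarrow{\mathsf{ask}}\mathit{stop}.$$

The instance can be built from the samples, without knowing $\mathbf s$, in time $2^bn^{O(1)}$. Lemma 2.2 applies to it. The implementation is deterministic, has no $\tau$-transitions, and becomes acyclic when $\iota_2$ is removed.

### 4.2. A Short Depth-First Run

In this subsection the samples are good. Let $C_0$ be the set of all candidates, and let $C^*=\{v_1^*,\dots,v_k^*\}$. For a set $C$ of candidates and $x\in\mathbb Z_q^n$, put
$$[C,x]=\{(v,v(x))\mid v\in C\}\cup\{\mathit{dead}\}.$$
The set of $\pi_0$ is $I=[C_0,0]\cup\{\iota_1\}$. Visible actions have the same effect on $I$ as on $[C_0,0]$.

A path through a round is determined by the set $J$ of indices $i$ at which it takes $\mathsf{add}_i$. We first show that no such path eliminates a true candidate.

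**Lemma 4.6.** *Let $C\supseteq C^*$, and traverse round $t$ with choice $J$, starting from the set $[C,0]$. Just before the test, the pair is $([C,a_J],(t,m,y_J))$. Moreover:*

1. *If $v(a_J)\ne0$ for some $v\in C$ outside block $j(t)$, the test leads to the set $I$.*
2. *Otherwise it leads to $[C',0]$, where $C'$ is $C$ without the candidates $v$ of block $j(t)$ that satisfy $|y_J-v(a_J)|>\beta$. In this case $C'\supseteq C^*$.*

*Proof.* The first claim holds because candidates are additive. In case 1, the test produces $\iota_1$, whose $\tau$-closure is $I$. Everything else that it produces also lies in $I$.

In case 2, the form of $C'$ follows from the table. All true candidates outside block $j(t)$ vanish at $a_J$. So (3) gives $v^*_{j(t)}(a_J)=\langle a_J,\mathbf s\rangle$, and by (G2) this candidate remains. ∎

By induction, every reachable pair whose state is not $\mathit{stop}$ has as its set either $I$ or some $[C,x]$ with $C\supseteq C^*$. At the start of a round the set contains $[C^*,0]$.

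Call such a pair *thin* if its set has the form $[C^*,x]$, and *thick* otherwise. The set of a thin pair has $k+1$ elements, and that of a thick pair has more. The next lemma shows that one well-chosen lap leads to a thin pair.

**Lemma 4.7.** *There are sets $J_0,\dots,J_{km-1}$ with $a_{J_t}\in G_{j(t)}$ such that the lap from $\pi_0$ with these choices ends in $([C^*,0],\iota_2)$.*

*Proof.* Suppose that round $t$ starts with the candidates $C\supseteq C^*$, and put $j=j(t)$. By averaging, there is an $x\in G_j$ at which at least half of the wrong candidates of block $j$ in $C$ disagree with $v_j^*$. By (G1), we can choose $J_t$ with $a_{J_t}=x$.

Candidates of other blocks vanish at $x$, so case 2 of Lemma 4.6 applies, and $v_j^*(x)=\langle x,\mathbf s\rangle$. For a candidate $v$ that disagrees with $v_j^*$ at $x$, (2) and (G2) give
$$|y_{J_t}-v(x)|\ \ge\ |v_j^*(x)-v(x)|-|y_{J_t}-v_j^*(x)|\ \ge\ 2\beta .$$
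So $v$ is eliminated. Each block starts with fewer than $2^b\le2^m$ wrong candidates and is tested $m$ times. Hence no wrong candidate survives the lap. ∎

The verdict therefore reveals part of the secret.

**Lemma 4.8.** *The instance is valid if and only if $\langle u,\mathbf s\rangle=z$.*

*Proof.* By Lemma 4.6, only $\mathsf{ask}$ can lead to the empty set. Note that $v_\ell^*(u)=\langle u,\mathbf s\rangle$. If this equals $z$, then every reachable set at $\iota_2$ contains the state $(v_\ell^*,0)$, which enables $\mathsf{ask}$. Otherwise $\mathsf{ask}$ leads from $([C^*,0],\iota_2)$ to the empty set, and this pair is reachable by Lemma 4.7. ∎

It remains to show that depth-first search can follow this lap and then finish quickly. Some care is needed, because the algorithm inserts all uncovered successors of a pair and later expands each of them.

**Lemma 4.9.** *If the instance is valid, then $\mathsf{opt}_{\mathsf{df}}\le9m^3q\,\bar p^{\,k}$.*

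*Proof.* At the state $(t,i-1,c)$, list $\mathsf{add}_i$ last if $i\in J_t$, and $\mathsf{skip}$ last otherwise. At $\iota_2$, list $\mathsf{ask}$ first. The pairs with an implementation state of the form $(t,i,\cdot)$ make up *layer* $(t,i)$.

Consider the infinite path from $\pi_0$ that always takes the transition listed last. Since $a_{J_t}\in G_{j(t)}$, case 1 of Lemma 4.6 never occurs on this path. By Lemma 4.7, the path reaches a first thin pair $\pi^*$ at the start of some round, no later than the end of its first lap. From then on it stays thin, and it returns to $\pi^*$ one lap later.

Let $\Gamma$ be the part of the path before this return. It contains exactly one thin pair in each layer, preceded by at most one thick pair in that layer. We follow the run in three phases.

*Phase 1: the run expands the pairs of $\Gamma$ in order.* Suppose that it has done so up to some pair, and that $\pi'$ is the next pair of $\Gamma$. Then $\pi'$ is the last successor to be tested in this iteration. The pairs already inserted in its layer are of two kinds.

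- Pairs inserted during an earlier visit of $\Gamma$ to this layer. These are thick, and $\pi'$ is then thin, so they do not cover $\pi'$.
- The other successor under $\mathsf{skip}$ or $\mathsf{add}_i$, inserted in this same iteration. Its set has the same size as that of $\pi'$, so it covers $\pi'$ only if it equals $\pi'$.

In either case $\pi'$ is on top of the stack after the iteration, as required.

At the end of this phase, $([C^*,0],(t,0,0))$ has been inserted for every $t$. The pair $(\{\mathit{dead}\},\mathit{stop})$ was inserted in the first iteration. Together these pairs cover $\pi_0$ and every successor of a reachable pair under a $\mathsf{test}$ or $\mathsf{ask}$ action. All pairs inserted from $\pi^*$ onwards are thin, so the waiting thin pairs lie above all other pairs on the stack.

*Phase 2: the run expands thin pairs until none is waiting.* Indeed, the successors of a thin pair under $\mathsf{skip}$ and $\mathsf{add}_i$ are thin, and its other successors are already covered. So only thin pairs are inserted in this phase.

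*Phase 3: nothing more is inserted.* Let $H$ consist of $(\{\mathit{dead}\},\mathit{stop})$ and all inserted thin pairs. We claim that $H$ is closed. It covers $\pi_0$ and the successors under $\mathsf{test}$ and $\mathsf{ask}$, as observed above. Any other successor of a member of $H$ is thin and has been tested, so some inserted pair covers it. A thick pair cannot cover a thin one, so $H$ covers it. This proves the claim, and hence all reachable pairs are covered.

We now count. Each layer receives at most two thick pairs, both in Phase 1. A thin pair in a given layer is determined by $c\in\mathbb Z_q$ and the values $v_1^*(x),\dots,v_k^*(x)$, so each layer has at most $q\bar p^{\,k}$ thin pairs. By (1), there are $km(m+1)\le2m^3$ layers. Each inserted pair causes at most three tests, and the pair at $\mathit{stop}$ causes none. The cost is therefore at most $6m^3(q\bar p^{\,k}+2)\le9m^3q\bar p^{\,k}$. ∎

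The factor $\bar p^{\,k}$ is the reason for choosing a modulus with small prime factors. A prime modulus would give $q^k$ instead.

### 4.3. Proof of the Main Result

*Proof of Theorem 4.2.* For part 1, note that a complete run of cost at most $R$ on a valid instance has at most $R+1$ iterations. Each iteration chooses among at most $R+1$ waiting pairs, and each test chooses among at most $R$ transitions. So at most $(R+1)^{2R+1}$ sequences of choices describe all such runs. The checker tries these sequences for $R=1,2,\dots$, abandoning any that would exceed $R$ tests. In parallel it performs one ordinary run, which ensures termination on invalid instances.

For parts 2 and 3, let $X$ be a checker with depth-first overhead $f$. Given LWE samples and a value of $b$, we proceed as follows for every prime $p\mid q$ and every coordinate $g$. Let $u$ be $q/p$ times the $g$th unit vector. This vector lies in some block $G_\ell$. Run $X$ in parallel on the $q$ instances for $z\in\mathbb Z_q$, until it declares one of them valid.

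If the samples are good, Lemma 4.8 shows that exactly one of these instances is valid. Its value $z=(q/p)\,\mathbf s_g$ determines $\mathbf s_g\bmod p$. The Chinese remainder theorem then yields $\mathbf s$.

By Lemma 4.9 and (1), each valid instance has $\mathsf{opt}_{\mathsf{df}}\le R_b$, where
$$\log R_b=O\big((n/b)\log n\log\log n\big).$$
By Lemma 4.4, we thus solve LWE in time
$$\big(2^b\cdot n\cdot f(R_b)\big)^{d}, \tag{4}$$
where the constant $d$ depends only on $X$.

For part 2, fix $0<\varepsilon<1$ and take $b=\lceil\varepsilon n\rceil$. Then $R_b\le R':=\lceil2^{K\log n\log\log n}\rceil$, for a constant $K\ge1$ that depends on $\varepsilon$. Since $\log\log R'\ge\log\log n$, we have
$$(R')^{o(1/\log\log R')}=2^{o(\log n)}=n^{o(1)}.$$
Hence $f(R_b)\le2^{n^{o(1)}}$, and (4) is at most $2^{d\varepsilon n+o(n)}$. As $\varepsilon$ is arbitrary, part 2 follows.

For part 3, take $b=\lceil\sqrt{n\log n\log\log n}\,\rceil$. Then $\log R_b=O(b)$, and (4) is $2^{O(b)}$. ∎

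Part 1 gives polynomial time whenever $\mathsf{opt}\le\log N/\log\log N$. The same reduction shows that a fixed polynomial stops sufficing not far beyond this point.

**Corollary 4.10.** *Under the exponential LWE assumption, for every $d$ there is a $K$ such that no checker runs in time $O(N^d)$ on all valid instances with $\mathsf{opt}_{\mathsf{df}}\le(\log N)^{K\log\log\log N}$.*

*Proof.* Take $b=\lceil\varepsilon n\rceil$. The first block of the prime $2$ has $2^b$ candidates, so $n\le(\log N)/\varepsilon$. The valid instances of the reduction therefore satisfy the stated bound, for a $K$ that depends only on $\varepsilon$. A checker that is this fast on them solves LWE in time $2^{O(d\varepsilon n)}$. This contradicts the assumption when $\varepsilon$ is small enough in terms of $d$. ∎

## 5. A Barrier to NP-hardness

Theorem 3.2 rests on $\mathsf P\ne\mathsf{NP}$, and one may wonder whether Theorem 4.2 could do the same. The obstacle is that all runs end with the same antichain.

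Consider triples consisting of an instance, a pair $\pi$, and a number $R$ written in unary. Define two sets of such triples:

- $\mathit{In}$: some run of cost at most $R$ returns true, and its final antichain covers $\pi$;
- $\mathit{Out}$: some run of cost at most $R$ returns true, and its final antichain does not cover $\pi$.

Both sets are in $\mathsf{NP}$, and they are disjoint by Lemma 2.3. A *separator* is any set that contains $\mathit{In}$ and is disjoint from $\mathit{Out}$. The proof below applies the algorithm for learning monotone DNF formulas from queries [Ang88].

**Theorem 5.1.** *There is an oracle algorithm that, given any separator as its oracle, is a checker with polynomial overhead.*

*Proof.* For a given $R$, start with $H=\emptyset$ and repeat the following while $H$ is not closed and $|H|\le R$.

1. Choose a pair $(U,s)$ that $H$ does not cover and that is either $\pi_0$ or a successor of a member of $H$.
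2. Go once through the states of $U$. Delete a state whenever the oracle accepts the resulting pair with bound $R$.
3. Add the resulting pair to $H$.

Accept if $H$ ends up closed and without witnesses. This takes time polynomial in $N$ and $R$. Whatever the oracle answers, only valid instances are accepted.

Suppose that the instance is valid and $R\ge\mathsf{opt}$. Every query then lies in $\mathit{In}\cup\mathit{Out}$, so the oracle accepts a pair exactly when $\mathcal M$ covers it. We show by induction that $H\subseteq\mathcal M$.

The pair chosen in step 1 is reachable, hence covered by $\mathcal M$. Being covered is preserved by adding states, so step 2 ends with a minimal covered pair. Such a pair belongs to $\mathcal M$. It is not yet in $H$, since $H$ did not cover $(U,s)$.

The set $\mathcal M$ is closed, contains no witness, and has at most $R+1$ elements. So the procedure accepts. The checker tries $R=0,1,2,\dots$ in parallel with an ordinary run of Algorithm 1. ∎

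**Corollary 5.2.**

1. *If every two disjoint $\mathsf{NP}$ sets can be separated in polynomial time, then there is a checker with polynomial overhead.*
2. *Suppose that it is NP-hard, under Turing reductions, to distinguish valid instances with $\mathsf{opt}\le R$ from invalid instances, where $R$ is given in unary. Then every separator of $\mathit{In}$ and $\mathit{Out}$ is NP-hard.*

*Proof.* Part 1 follows from Theorem 5.1. For part 2, the procedure for a single $R$ in its proof makes this distinction in polynomial time, using any separator. ∎

Deriving a superpolynomial lower bound on the overhead from $\mathsf P\ne\mathsf{NP}$ alone would thus show that $\mathsf P\ne\mathsf{NP}$ implies the existence of disjoint $\mathsf{NP}$ sets without a polynomial-time separator. This implication is open, and it fails relative to an oracle [HS92]. The conclusion of part 2 contradicts the conjecture of Even, Selman and Yacobi [ESY84, GS88], according to which any two disjoint $\mathsf{NP}$ sets have a separator that is not NP-hard.

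## 6. Conclusion

Under the exponential LWE assumption, knowing that a short run of the antichain algorithm exists does not make a refinement easy to establish. No checker, whatever preprocessing or pruning it uses, has an overhead much better than that of trying all orders. This is so even when the short run is a plain depth-first search and one state breaks all cycles of the implementation. Without cycles, a near-optimal order is easy to find.

A gap remains between the overhead $2^{O(R\log R)}$ that we achieve and the overhead $2^{R^{o(1/\log\log R)}}$ that we exclude. The factor $\log\log R$ comes from the size of the prime factors of the modulus, and we do not know whether it can be removed. Our hard instances are artificial, and they do not contradict the good practical performance reported in [LGW21].
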